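# Trading Gradient Evaluations for Function Evaluations in Large-Scale Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gradient evaluations can be saved by spending function evaluations when a smooth convex function of $n$ variables is minimized. Suppose that the gradient is $L$-Lipschitz with respect to the $p$-norm, $2\le p\le\infty$, and that a minimizer lies within Euclidean distance $R$ of the starting point. With $G$ gradients and $F$ function values, where $C\log n\le G\le F\le n/(C\log n)$, the least worst-case error of a randomized method is
$$LR^2/(G^{1+2/p}F^{1-2/p}),$$
up to powers of $\log n$. Thus, function values give no polynomial saving for $p=2$. For the maximum norm only the product $GF$ matters, although all the values together would not pay for one finite-difference gradient. The result extends to a class of symmetric norms, and the lower bound holds for exact real function values. We also obtain a polynomial saving, not shown to be optimal, under Euclidean smoothness when a minimizer is bounded in the 1-norm.

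**Key Words.** Convex optimization, oracle complexity, gradient evaluations, function evaluations, line search algorithms.

## 1. Introduction

Consider the problem
$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$
where $f$ is convex and differentiable and attains its minimum $f_*$. When gradients and function values have different prices, a method for (1) works with two budgets.

**Algorithm A1.**

Step 1. Fix integers $G$ and $F$.

Step 2. Repeatedly choose a point $x$, using the earlier answers and random numbers, and execute Step 2a or Step 2b.

Step 2a. Obtain $f(x)$. This may be done at most $F$ times.

Step 2b. Obtain $f(x)$ and $\nabla f(x)$. This may be done at most $G$ times.

Step 3. Return a point $\hat x$.

The choices may follow any measurable rules. Answers are exact, and only evaluations are counted.

Potra and Shi (Ref. 1), following Gill *et al.* (Ref. 2), designed a line search for the case in which Step 2b is much more expensive than Step 2a. They found that a more accurate search can exchange gradients for function values. In their experiments, $G$ fell from 1455 to 1270, while the number of function values rose from 2928 to 8765. We ask for the best exchange that any method can guarantee.

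Let $\|\cdot\|$ be a norm with $\|h\|\le\|h\|_2$ for all $h$. We consider the functions that satisfy
$$0\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le (L/2)\|h\|^2,\qquad\forall x,h,\tag{2}$$
and have a minimizer $x_*$ with
$$\|x_*\|_2\le R.\tag{3}$$
The norm and the numbers $L,R$ are known to the method. Let $\mathcal E(G,F)$ be the infimum of the numbers $\epsilon$ for which some instance of Algorithm A1 achieves $f(\hat x)-f_*\le\epsilon$, with probability at least $2/3$, on each of these functions.

A norm is symmetric if it is invariant under permutations and sign changes of the coordinates. In that case, $\phi(k)$ denotes the norm of a vector with $k$ ones and $n-k$ zeros. Throughout, $\ell=\lceil\log_2(2n)\rceil$, and $C$ is an absolute constant that may change from line to line. Our main result is the following.

**Theorem 1.1.** Let $\|\cdot\|\le\|\cdot\|_2$ be a symmetric norm such that $\phi(1)=1$ and $\phi(k)^2/k$ is nonincreasing. Let $90\ell\le G\le F\le n/(C\ell)$ and $s=\lceil F/G\rceil$. Then,
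$$\frac{1}{C\ell^3}\,\frac{LR^2}{G^2}\,\frac{\phi(s)^2}{s}\ \le\ \mathcal E(G,F)\ \le\ C\ell^4\,\frac{LR^2}{G^2}\,\frac{\phi(s)^2}{s}.\tag{4}$$
The lower bound holds whenever $1\le G\le F\le n/(C\ell)$.

The $p$-norms with $2\le p\le\infty$ satisfy the hypotheses, with $\phi(k)=k^{1/p}$. For the maximum norm, (4) says that the required budgets obey
$$G\cdot F\approx LR^2/\epsilon,$$
up to logarithmic factors. An example satisfying (2) in this norm, with $L=1$, is
$$f(x)=\log\sum_i\exp(\langle a_i,x\rangle+b_i)-\langle a_0,x\rangle,\qquad\|a_i\|_1\le1.$$
After scaling, the dual problems of matrix scaling and entropic optimal transport have this form.

For a single budget, the classical answer is $LR^2/G^2$; see Nemirovsky and Yudin (Ref. 3) and Nesterov (Ref. 4). Guzmán and Nemirovski (Ref. 5) developed lower bounds for non-Euclidean smoothness, and Refs. 6–7 treat randomized methods. These bounds charge equally for all evaluations. Theorem 1.1 shows that, once the two kinds are counted separately, the gradient count can be lowered by a polynomial factor while $F$ remains below $n$.

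Methods using only function values generally pay a factor $n$ (Ref. 8). This factor can be reduced if the gradients are sparse or compressible (Refs. 9–10), or if the Hessian spectrum decays (Ref. 11). Separate budgets have been studied for values and gradients within steepest descent (Ref. 12), and for gradients and Hessians (Ref. 13). We know of no earlier result showing that a mixture of values and gradients is polynomially cheaper than either kind alone on the class (2)–(3).

The idea of the upper bound is as follows. The gradient of $f$ need not be compressible, but by (2) the difference of two gradients lies in a multiple of the dual unit ball. A second divided difference along a line, the quantity that Ref. 1 uses to stop its search, bounds this multiple. Random divided differences then locate the gradient difference approximately. The decoding argument comes from compressed sensing (cf. Ref. 14). Occasional true gradients remove the bias by the randomized telescoping of Rhee and Glynn (Ref. 15), which is applied to gradients of varying accuracy in Ref. 16. The outer iteration is the accelerated variance reduction of Allen-Zhu (Ref. 17), in the form of Zhou, Shang, and Cheng (Ref. 18).

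The lower bound starts from a locally smoothed maximum, as in Ref. 5, with random offsets that make ties rare, as in Ref. 7. Two further difficulties arise. First, cheap values can be used to find a point where many pieces are tied, so that one gradient reveals all of them. We handle this by adding many independent maxima and proving an exponentially small bound on the probability of success. Second, one exact value may encode the entire problem. We prevent this by perturbing the local Taylor coefficients of the function with independent Gaussian noise.

## 2. Algorithm and Basic Properties

In this section, the norm need not be symmetric. Let $\|\cdot\|_*$ be the dual norm and $B_*$ its unit ball. Note that $\|y\|_2\le\|y\|_*$. The entropy number $e_k$ is the least radius such that $B_*$ is covered by at most $2^k$ Euclidean balls of that radius. Let $\mathcal N_k$ be the set of centers of such a covering, and put
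$$H(s)=1+\sum_{k=1}^s e_k^2.$$

The algorithm has two integer parameters, $J\ge3$ and $N\ge2J$. We set
$$s=2^J,\qquad t=1/(sn^2N^3),\qquad V=C_1LH(s),\qquad\Lambda=L+V,$$
where $C_1$ is the absolute constant of Lemma 2.3. Any upper bound for $H(s)$ may be used in its place. Let $\Pi$ be the Euclidean projection onto $X=\{x:\|x\|_2\le R\}$.

**Algorithm A2.**

Step 1. Set $w_0=0$ and $z=0$.

Step 2. For $k=1,\dots,N$, execute Steps 2a–2c.

Step 2a. Set $w=w_{k-1}$ and evaluate $\nabla f(w)$. Set $\theta=\theta_k$, where $\theta_k=1/2$ for $k\le J$ and $\theta_k=2/(k-J+3)$ for $k>J$.

Step 2b. Repeat $s$ times: compute
$$x=(1-\theta)w+\theta z,\qquad\hat g=\text{Estimate}(x,w),$$
$$z^+=\Pi\big(z-\hat g/(\Lambda\theta)\big),\qquad x^+=(1-\theta)w+\theta z^+,$$
and replace $z$ by $z^+$.

Step 2c. Let $w_k$ be the mean of the $s$ points $x^+$.

Step 3. Return $w_N$.

**Subroutine Estimate$(x,w)$.**

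Step 1. Compute $\rho\ge0$ from
$$\rho^2=2L\big\{f(w)-f(x)-[f(x)-f(x-t(w-x))]/t\big\}.$$

Step 2. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_s\in\mathbb R^n$. Define, without yet computing them,
$$d_i=[f(x+tR\xi_i)-f(x)]/(tR)-\langle\nabla f(w),\xi_i\rangle,$$
$$y_j\in\arg\min\Big\{\sum_{i\le2^j}(\langle u,\xi_i\rangle-d_i)^2:\ u\in\rho\mathcal N_{2^j}\Big\},\qquad3\le j\le J,$$
with a fixed rule for ties. Define also $y_2=0$ and $y_{J+1}=\nabla f(x)-\nabla f(w)$.

Step 3. Independently draw $j\in\{3,\dots,J+1\}$ with probabilities $\pi_j=2^{2-j}$ for $j\le J$ and $\pi_{J+1}=4/s$.

Step 4. Compute $y_j$ and $y_{j-1}$ only, and return
$$\hat g=\nabla f(w)+(y_j-y_{j-1})/\pi_j.$$

The points $w,z,x$ always lie in $X$. In the following lemmas, they are fixed, expectations refer to one call of the subroutine, and
$$y=\nabla f(x)-\nabla f(w),\qquad D=f(w)-f(x)-\langle\nabla f(x),w-x\rangle.$$

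**Lemma 2.1.** We have $\|y\|_*^2\le2LD\le\rho^2\le2LD+4tL^2R^2$.

**Proof.** The function $u\mapsto f(u)-f(x)-\langle\nabla f(x),u-x\rangle$ is nonnegative and satisfies (2). At $w$, it has value $D$ and gradient $-y$. Hence,
$$0\le D-\langle y,h\rangle+(L/2)\|h\|^2,\qquad\forall h.$$
Minimization over $h$ gives the first inequality. Next, with $h=-t(w-x)$,
$$\rho^2/(2L)-D=[f(x+h)-f(x)-\langle\nabla f(x),h\rangle]/t.$$
By (2), this number lies in $[0,2tLR^2]$. □

**Lemma 2.2.** For $3\le j\le J$ and $k=2^j$,
$$E\|y_j-y\|_2^2\le C\big(\rho^2e_k^2+(tnLR)^2\big).$$

**Proof.** Let $\Xi$ have rows $\xi_1,\dots,\xi_k$, and write $(d_1,\dots,d_k)=\Xi y+\eta$. By (2), $|\eta_i|\le tLR\|\xi_i\|_2^2/2$. By Lemma 2.1, there is a point $u_0\in\rho\mathcal N_k$, independent of $\Xi$, with $\|u_0-y\|_2\le\rho e_k$. The definition of $y_j$ gives
$$\|\Xi(y_j-y)\|_2\le W:=\|\Xi(u_0-y)\|_2+2\|\eta\|_2.$$
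Gaussian moment bounds give
$$EW^4\le Ck^2(\rho e_k+tnLR)^4.$$

Let $\sigma$ be the minimum of $\|\Xi(u-y)\|_2/(\sqrt k\|u-y\|_2)$ over $u\in\rho\mathcal N_k$, $u\ne y$. If there is no such $u$, the lemma is trivial. The bound $\Pr(\chi_k^2\le a^2k)\le(a\sqrt e)^k$ and a union bound show that
$$\Pr(\sigma\le a)\le(4a)^k\le(4a)^8,\qquad0<a\le1/4.$$
Thus, $E\sigma^{-4}\le C$. Since $\|y_j-y\|_2\le W/(\sigma\sqrt k)$, the Cauchy–Schwarz inequality completes the proof. □

**Lemma 2.3.** For a suitable absolute constant $C_1$,
$$E\hat g=\nabla f(x),\qquad E\|\hat g-\nabla f(x)\|_2^2\le V(D+tLR^2).\tag{5}$$
A call uses on average $4/s$ gradients and at most $4J$ function values.

**Proof.** The first identity follows from $\sum_{j=3}^{J+1}(y_j-y_{j-1})=y$. Also, $\|y_2-y\|_2\le\rho$, and $\sum_{j=3}^J2^je_{2^j}^2\le2H(s)$ because $e_k$ is nonincreasing. Lemma 2.2 therefore gives
$$
\begin{aligned}
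E\|\hat g-\nabla f(x)\|_2^2&\le\sum_{j=3}^{J+1}\pi_j^{-1}E\|y_j-y_{j-1}\|_2^2\le2\sum_{j=2}^J2^jE\|y_j-y\|_2^2\\
&\le C\rho^2H(s)+Cs(tnLR)^2.
\end{aligned}
$$
Now use Lemma 2.1 and $sn^2t\le1$. A gradient is needed only when $j=J+1$. The mean number of values is at most $3+\sum_{j=3}^J\pi_j2^j+\pi_{J+1}s\le4J$. □

**Lemma 2.4.** Each repetition in Step 2b satisfies
$$Ef(x^+)-f_*\le(1-\theta)(f(w)-f_*)+\frac{\Lambda\theta^2}{2}\big(\|z-x_*\|_2^2-E\|z^+-x_*\|_2^2\big)+tLR^2.$$

**Proof.** Write $g=\nabla f(x)$. Condition (2), the projection inequality, and Young's inequality give, respectively,
$$f(x^+)\le f(x)+\theta\langle g,z^+-z\rangle+(L\theta^2/2)\|z^+-z\|_2^2,\tag{6}$$
$$\theta\langle\hat g,z^+-x_*\rangle\le(\Lambda\theta^2/2)\big(\|z-x_*\|_2^2-\|z^+-x_*\|_2^2-\|z^+-z\|_2^2\big),\tag{7}$$
$$\theta\langle g-\hat g,z^+-z\rangle\le\|g-\hat g\|_2^2/(2V)+(V\theta^2/2)\|z^+-z\|_2^2.\tag{8}$$
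When these are added, the terms in $\|z^+-z\|_2^2$ cancel. By (5),
$$Ef(x^+)\le f(x)+\theta\langle g,x_*-z\rangle+\frac{D+tLR^2}{2}+\frac{\Lambda\theta^2}{2}\big(\|z-x_*\|_2^2-E\|z^+-x_*\|_2^2\big).$$
Since $\theta(x-z)=(1-\theta)(w-x)$, convexity gives
$$f(x)+\theta\langle g,x_*-z\rangle\le\theta f_*+(1-\theta)(f(w)-D).$$
The result follows because $1-\theta\ge1/2$ and $D\ge0$. □

## 3. Convergence Theorems and Lower Bounds

We first bound the error of Algorithm A2 for an arbitrary norm.

**Theorem 3.1.** Let $f$ satisfy (2)–(3) for a norm with $\|\cdot\|\le\|\cdot\|_2$. Algorithm A2 uses on average $5N$ gradients and at most $4JsN$ function values, and
$$Ef(w_N)-f_*\le C\,\frac{LR^2}{N^2}\,\frac{H(s)}{s}.\tag{9}$$

**Proof.** The counts follow from Lemma 2.3. Let $\delta_k=Ef(w_k)-f_*$, and let $r_k\le4R^2$ be the value of $E\|z-x_*\|_2^2$ after iteration $k$. Averaging Lemma 2.4 over Step 2b and using convexity, we obtain
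$$\delta_k\le(1-\theta_k)\delta_{k-1}+\frac{\Lambda\theta_k^2}{2s}(r_{k-1}-r_k)+tLR^2.\tag{10}$$
For $k\le J$, this gives $\delta_k\le\delta_{k-1}/2+3\Lambda R^2/(2s)$. Since $\delta_0\le LR^2/2$, we have $\delta_J\le4\Lambda R^2/s$.

For $k\ge J+2$, we have $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. Divide (10) by $\theta_k^2$ and sum over $J<k\le N$. This gives
$$\delta_N\le\theta_N^2\big(2\delta_J+2\Lambda R^2/s\big)+NtLR^2\le161\Lambda R^2/(sN^2),$$
because $\theta_N\le4/N$. □

For symmetric norms, the entropy numbers are estimated by the usual sparse approximation.

**Lemma 3.1.** For a norm as in Theorem 1.1 and $1\le k\le n$,
$$e_k^2\le4\ell^2\phi(k)^2/k,\qquad H(k)\le C\ell^3\phi(k)^2.$$

**Proof.** Let $y\in B_*$, and let $|y|_{(i)}$ be its $i$th largest entry in absolute value. Testing $y$ against the signs of its $i$ largest entries gives $|y|_{(i)}\le\phi(i)/i$. Hence, for $1\le q\le n$,
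$$\sum_{i>q}|y|_{(i)}^2\le(\phi(q)^2/q)\ln n.\tag{11}$$
Keep the $q$ largest entries and round them to multiples of $1/n$. There are at most $(n(2n+1))^q\le2^{2\ell q}$ possible results, and the squared error is at most $\ell\phi(q)^2/q$. For $k\ge2\ell$, take $q=\lfloor k/(2\ell)\rfloor$. For $k<2\ell$, use $e_k\le1$. Summation gives the bound on $H$. □

The search over $\mathcal N_k$ may take exponential time. For the norms of Theorem 1.1, it can be replaced by the count sketch of Ref. 19. From $O(q\ell)$ inner products of $y$ with random vectors in $\{0,\pm1\}^n$, this sketch forms medians that estimate all coordinates of $y$ within $(\sum_{i>q}|y|_{(i)}^2/q)^{1/2}$, with probability at least $1-1/n$. Divided differences change these medians by at most $tnLR$. Soft-threshold the estimates at the error bound supplied by (11) for $y\in\rho B_*$, plus $tnLR$, and project onto the Euclidean ball of radius $\rho$. The mean squared error is then at most $C(\rho^2\ell\phi(q)^2/q+n(tnLR)^2)$. With $q$ of order $k/\ell$, the estimate zero for $k<C\ell$, and $t$ divided by $n$, we obtain the same bounds with polynomial arithmetic work.

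We turn to the lower bound. The following version of the local smoothing of Ref. 5 is proved in Appendix A.

**Lemma 3.2.** Let $T\ge2$ and $\beta=4+\ln(2T+1)$. There is a nonnegative convex $C^\infty$ function $S$ on $\mathbb R^T$ with the following properties.

(i) $S(0)=0$, $S(u)\ge\|u\|_\infty-\beta$, and $|S(u)-S(u')|\le\|u-u'\|_\infty$.

(ii) $\langle\nabla^2S(u)h,h\rangle\le2\|h\|_\infty^2$, and all partial derivatives of orders one to three are bounded by $C$.

(iii) Let $I(u)=\{i:|u_i|\ge\|u\|_\infty-\beta\}$. For $\|h\|_\infty\le1$, the value $S(u+h)$ is determined by $I(u)$ and the numbers $u_i+h_i$, $i\in I(u)$.

Now let $s,G\ge1$ be arbitrary integers. Put $Q=300G$, and let the integer $T$ satisfy
$$T\ge G\log_2(TQ).\tag{12}$$
Put $m=sT$, and split each $x\in\mathbb R^m$ into blocks $x^1,\dots,x^s$ of length $T$. Define
$$\Phi_c(x)=\sum_{b=1}^sS(x^b-c^b).$$
We take $c$ uniformly distributed on $\{2\beta,4\beta,\dots,2Q\beta\}^m$.

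The *report at* $x$ is the list of all pairs $(i,c_i)$ such that $|x_i-c_i|\ge\|x^b-c^b\|_\infty-\beta$, where $b$ is the block containing $i$. By Lemma 3.2(iii), the report determines $\Phi_c$ on $x+[-1,1]^m$.

**Lemma 3.3.** Suppose that a randomized procedure learns about $c$ only through reports at $G$ or fewer adaptively chosen points. Then, its output satisfies
$$\Pr\big(\Phi_c(\hat x)\le s\beta G\big)\le4^{-m}.$$

**Proof.** We may assume that the procedure is deterministic and asks for exactly $G$ reports. We encode each $c$ for which $\Phi_c(\hat x)\le s\beta G$.

The first part of the code records, for each query and each block, one pair $(i,c_i)$ at which $|x_i-c_i|$ is largest. By (12), there are at most $(TQ)^{sG}\le2^m$ possibilities.

The second part gives a label to each coordinate $i$. If $i$ first appears in the $k$th report, its label consists of $k$ and the sign of $c_i-x_i$ at that query, with zero counted as positive. If $i$ never appears, its label is the integer
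$$\nu_i=c_i/(2\beta)-\lfloor\hat x_i/(2\beta)\rfloor.$$

The code determines $c$. Indeed, suppose that the first $k-1$ reports have been reconstructed, so that the $k$th query $x$ is known. The first part gives $\|x^b-c^b\|_\infty$ for every block. For a coordinate with label $k$, the sign then confines $c_i$ to an interval of length at most $\beta$, which contains only one admissible value. All coordinates that can occur in the $k$th report are now known, so that report can be reconstructed. Finally, we obtain $\hat x$, and the integers $\nu_i$ give the remaining coordinates.

By Lemma 3.2(i), $\sum_b\|\hat x^b-c^b\|_\infty\le2s\beta G$. Therefore, $\sum_i|\nu_i|\le2mG$, where the sum runs over the unreported coordinates. Give an integer label $\nu$ the weight $e^{-|\nu|/G}$, and give each of the other $2G$ labels the weight one. Every label vector that occurs has product weight at least $e^{-2m}$. The number of these vectors is thus at most
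$$e^{2m}\Big(2G+\sum_{\nu\in\mathbb Z}e^{-|\nu|/G}\Big)^m\le e^{2m}(4G+1)^m\le(37G)^m.$$
Hence, at most $(74G)^m$ of the $(300G)^m$ vectors $c$ are encoded. □

The next theorem shows that an exact function value can be made to increase this probability by only a polynomial factor.

**Theorem 3.2.** There is an absolute constant $C_2\ge1$ with the following property. Assume (12) and $m\ge C_2F\log_2m$. For every instance of Algorithm A1 on $\mathbb R^m$, there is a convex $C^\infty$ function $\Psi$, with a minimizer $x_*$, such that
$$\langle\nabla^2\Psi(x)h,h\rangle\le3\sum_{b=1}^s\|h^b\|_\infty^2\quad\forall x,h,\qquad\|x_*\|_\infty\le700\beta G,\tag{13}$$
$$\Pr\big(\Psi(\hat x)-\min\Psi\le s\beta G/2\big)\le1/3.\tag{14}$$

**Proof.** Note that $G,F\le m$ and $m\ge2$. We divide the proof into four parts.

(I) *A partition of unity.* Let $0<r<1$. Consider the $m+1$ grids of open cubes of side $r$ whose vertex sets are
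$$r\big(\mathbb Z^m+j(1,\dots,1)/(m+1)\big),\qquad0\le j\le m.$$
On each cube, take a smooth product cutoff with values in $[0,1]$ and compact support in the cube. Choose it equal to one at distance at least $r/(3m+3)$ from the boundary.

Each coordinate of a point $x$ is closer than this to the walls of at most one grid. Hence, some cutoff equals one at $x$, and the sum of all cutoffs lies in $[1,m+1]$. Dividing by the sum, we obtain a partition of unity $\{\chi_a\}$ indexed by the cubes. Its derivatives of order $k\le2$ are bounded by $m^Cr^{-k}$. We say that $x$ *touches* $a$ if $x\in\operatorname{supp}\chi_a$. Each point touches at most $m+1$ cubes.

(II) *The functions.* Put $U_c=\Phi_c-\Phi_0$, where $\Phi_0(x)=\sum_bS(x^b)$. By Lemma 3.2, $U_c$ and its derivatives up to order three are bounded by $m^C$ on $\mathbb R^m$. Let $x_a$ be the center of cube $a$. Let $v_a(c)$ be the coefficient vector of the second-order Taylor polynomial of $U_c$ in the monomials of $x-x_a$.

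For any family $v=(v_a)$ of coefficient vectors, let $p_a$ be the corresponding polynomials, and define
$$\Psi_v(x)=\Phi_0(x)+(\mu/2)\|x\|_2^2+\sum_a\chi_a(x)p_a(x).$$
Here, $\mu$ is a fixed negative power of $m$ such that $\mu\le1/(4m)$ and $\mu\|c\|_2^2\le1$ for all admissible $c$.

Suppose that
$$\|v_a-v_a(c)\|_\infty\le r^3,\qquad\forall a.\tag{15}$$
On cube $a$, the derivatives of $p_a-U_c$ of order $k\le2$ are then bounded by $m^Cr^{3-k}$. By the product rule, the function $\sum_a\chi_a(p_a-U_c)$ and the spectral norm of its Hessian are bounded by $m^Cr$. We choose $r$ to be a fixed negative power of $m$, so small that this bound is at most $\mu$ and that $2mr\le1/2$.

It follows that
$$\nabla^2\Phi_c\preceq\nabla^2\Psi_v\preceq\nabla^2\Phi_c+2\mu I.$$
Thus, $\Psi_v$ is convex and satisfies the first inequality in (13). Moreover, $\Psi_v\ge\Phi_c-\mu$ and $\Psi_v(c)\le\mu+1/2$. Hence, $\Psi_v$ has a minimizer $x_*$, and
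$$\Psi_v(x)-\min\Psi_v\ge\Phi_c(x)-1.\tag{16}$$
In particular, $\Phi_c(x_*)\le1$. This gives $\|x_*-c\|_\infty\le\beta+1$ and proves the second inequality in (13).

(III) *The noise.* Take $v=v(c)+\tau Z$, where the entries of $Z$ are independent standard Gaussian variables, independent of $c$. Let $\bar v$ be obtained by clipping each entry of $\tau Z$ to $[-r^3,r^3]$. Then, $\bar v$ satisfies (15).

We compare the runs on $\Psi_v$ and $\Psi_{\bar v}$, extending the rules of the method arbitrarily where they are undefined. The answer to a query depends only on the cubes that it touches. Consequently, the noise of a cube is independent of the past when that cube is first touched. A run touches cubes carrying at most $2m(m+1)^3$ coefficients in total. By Chebyshev's inequality, the two runs differ with probability at most $2m(m+1)^3\tau^2/r^6$. We choose $\tau$ to be a fixed negative power of $m$ that makes this at most $1/12$.

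(IV) *Comparison with reports.* Consider the run on $\Psi_v$. Link two queries if they touch a common cube. The connected components of the queries made so far will be called clusters. A cluster is *open* if it contains a gradient query, and *closed* otherwise. If an open cluster touches $a$, then $x_a$ is within maximum-norm distance $(G+F)r\le1/2$ of a gradient query. The report at that query therefore determines $v_a(c)$.

Fix $c$, and generate the run one query at a time, recording the report at each gradient query. All other observations described below are linear functionals of the Gaussian family $v$. Each has finite support and is chosen from the earlier observations. Their conditional laws are thus obtained by ordinary Gaussian conditioning. There are two possibilities for a new query.

(a) Its cluster is open. We disclose $v_a$ for every cube touched by the cluster and not yet disclosed. The answer to the query is then determined. An earlier observation that involves one of these new cubes is a function value from a closed cluster that has just been absorbed, so it involves only these new cubes. The conditional law of the disclosed data therefore depends on $c$ only through the corresponding vectors $v_a(c)$. These are known from the reports.

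(b) Its cluster is closed. The query then asks for a value, which is a known number plus a linear functional of $v$. Orthogonalize this functional against all those observed earlier. If the result is zero, the answer is already determined. Otherwise, the answer is equivalent to $\omega=\langle q,v\rangle/\tau$, where $q$ is a unit vector supported on the touched cubes and orthogonal to the earlier functionals. The conditional law of $\omega$ is $N(\bar\omega,1)$, with
$$|\bar\omega|=|\langle q,v(c)\rangle|/\tau\le M:=m^C.$$

Define a second process by keeping every rule above, except that in (b) we draw $\omega$ from $N(0,1+M^2)$. At such a step, the ratio of the original density to the new one is
$$\sqrt{1+M^2}\exp\Big(-\frac{(\omega-\bar\omega)^2}{2}+\frac{\omega^2}{2(1+M^2)}\Big)\le\sqrt{1+M^2}\,\exp\Big(\frac{\bar\omega^2}{2M^2}\Big)\le3M.$$
There are at most $F$ such steps. Thus, for every $c$, the probability of any event in the original process is at most $(3M)^F$ times its probability in the second.

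The second process learns about $c$ only through at most $G$ reports, so Lemma 3.3 applies to it. Choose $C_2$ so that the hypothesis implies $(3M)^F\le2^m$. By (III), the run on $\Psi_{\bar v}$ satisfies
$$\Pr\big(\Phi_c(\hat x)\le s\beta G\big)\le2^m4^{-m}+1/12\le1/3.$$
This probability is an average over $(c,Z)$, so the same bound holds for some fixed $(c,Z)$. Since $s\beta G\ge4$, inequality (16) gives (14). □

**Proof of Theorem 1.1.** We begin with the upper bound. If $F<8\ell G$, then $\phi(s)^2/s\ge1/(8\ell)$. In this case, it suffices to use the method of Ref. 4, whose error is at most $4LR^2/G^2$.

Otherwise, let $\bar s=2^J$ be the largest power of two not exceeding $F/(\ell G)$, and let $N=\lfloor G/45\rfloor$. Then, $3\le J\le\ell$, $N\ge2J$, and $s/(4\ell)\le\bar s\le s$. Run Algorithm A2 with these parameters. Its expected counts are at most $G/9$ and $F/9$. By Markov's inequality, with probability at least $2/3$ it respects both budgets and has error at most nine times the bound (9). We stop it if a budget would be exceeded. Lemma 3.1 now gives the upper bound in (4).

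For the lower bound, take $T=C_3\ell G$, where $C_3\ge\max\{11,C_2\}$ is a fixed integer. Then,
$$C_3\ell F\le m=sT\le2C_3\ell F\le n,$$
provided the constant in the theorem is at least $2C_3$. The hypotheses of Theorem 3.2 hold, and $\beta\le C\ell$.

Symmetry of the norm gives $|h|_{(i)}\le\|h\|/\phi(i)$. Hence,
$$\sum_{b=1}^s\|h^b\|_\infty^2\le A\|h\|^2,\qquad A:=\sum_{i=1}^s\phi(i)^{-2}\le\ell s/\phi(s)^2.$$
For $\Psi$ satisfying (13), define
$$f(x)=\frac{L}{3A\lambda^2}\Psi(\lambda x_1,\dots,\lambda x_m),\qquad\lambda=700\beta G\sqrt m/R.\tag{17}$$
Then, $f$ satisfies (2)–(3), and a method for $f$ induces a method for $\Psi$ with the same budgets. By Theorem 3.2,
$$\mathcal E(G,F)\ge\frac{Ls\beta G}{6A\lambda^2}\ge\frac{LR^2}{CA\beta GT}\ge\frac{LR^2\phi(s)^2}{C\ell^3G^2s}.\qquad\square$$

## 4. Comparison of Evaluation Costs

Algorithm A2 uses function values to find directions outside the span of the computed gradients. The classical chain argument (Refs. 3 and 5) shows that this is necessary for a polynomial saving.

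**Theorem 4.1.** Let the norm be as in Theorem 1.1, and let $1\le G<n$. Consider a method whose gradient queries and output lie in the linear span of the previously computed gradients. However many function values it uses, its error is at least $LR^2/(CG^2\ln(2G))$ on some function satisfying (2)–(3).

**Proof.** Let $T=G+1$ and $c_i=2\beta(2T-i)$ for $i\le T$. Consider $S(x-c)$ on the first $T$ coordinates. By Lemma 3.2(iii), if $x$ is supported on the first $k<T$ coordinates, the gradient is supported on the first $k+1$. Hence, $\hat x_T=0$, and the error is at least $c_T-\beta\ge\beta T$. The function satisfies (2) with constant two, and $\|c\|_2\le4\beta T^{3/2}$. Rescaling gives the error $LR^2/(32\beta T^2)$. □

This applies to conjugate gradient methods and to BFGS started from the identity matrix, with any line search. In particular, it covers the method tested in Ref. 1.

A polynomial saving is also possible under ordinary Euclidean smoothness, if the information on the minimizer is non-Euclidean. Let $\mathcal E_1(G,F)$ be defined like $\mathcal E(G,F)$, with the Euclidean norm in (2) and with $\|x_*\|_1\le R$ in place of (3). Such mismatched geometries are studied, with a single budget, in Ref. 20. Random directions are combined with a 1-norm mirror step in Ref. 21.

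**Theorem 4.2.** If $90\ell\le G\le F\le n/(C\ell)$, then
$$\frac{LR^2}{C\ell^3G^2F}\le\mathcal E_1(G,F)\le\frac{C\ell LR^2}{GF}.$$
The lower bound holds whenever $1\le G\le F\le n/(C\ell)$.

**Proof.** For the lower bound, use (17) with $A=1$ and $\lambda=700\beta Gm/R$.

For the upper bound, we make two changes in Algorithm A2. First, draw one vector $\xi$ of independent random signs, and compute its divided difference $d$ as in Step 2 of the subroutine. Put $\hat g=\nabla f(w)+d\xi$. Independently, with probability $1/s$, evaluate $\nabla f(x)$ and add $s(\langle y,\xi\rangle-d)\xi$ to $\hat g$. This estimate is unbiased. Since
$$E\langle y,\xi\rangle^2=\|y\|_2^2\le2LD,\qquad|d-\langle y,\xi\rangle|\le tnLR/2,$$
it satisfies (5) in the maximum norm, with $V=CL$.

Second, take
$$z^+=\arg\min_{\|u\|_1\le R}\{\langle\hat g,u\rangle+\Lambda\theta B(u,z)\},$$
where $B$ is the Bregman distance of $2\ell\|u\|_q^2$, with $q=1+1/\ell$. For $1<q\le2$, the function $\|u\|_q^2/2$ is $(q-1)$-strongly convex in the $q$-norm (Ref. 22). Since $\|h\|_1\le2\|h\|_q$, we have
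$$\|u-z\|_1^2/2\le B(u,z)\le8\ell R^2,\qquad\|u\|_1,\|z\|_1\le R.$$
The optimality condition for $z^+$ gives (7), with its right side replaced by
$$\Lambda\theta^2\big(B(x_*,z)-B(x_*,z^+)-\|z^+-z\|_1^2/2\big).$$
Inequalities (6) and (8) hold with the 1-norm for $z^+-z$ and the maximum norm for $g-\hat g$. Thus, (10) holds with $r_k=2EB(x_*,z)\le16\ell R^2$, and the expected error is at most $C\ell LR^2/(sN^2)$.

The method uses at most $2sN$ values and on average $2N$ gradients. Take $N=\lfloor G/45\rfloor$, let $s$ be the largest power of two not exceeding $8F/G$, and apply Markov's inequality. □

Suppose now that a function value costs one unit and a gradient costs $P$ units. Put $K=LR^2/\epsilon$, and assume that $K\ge C\ell^3$ and $1\le P\le K$. A method with cost at most $W$ uses at most $W/P$ gradients and $W$ values. The upper bounds may be applied with $F$ of order $PG$. Theorems 1.1 and 4.2 therefore give Table 1.

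**Table 1.** Worst-case cost of reaching accuracy $\epsilon$.

| Norm in (2) | Norm bounding $x_*$ | Gradients only, at least | Values only, at least | Both kinds |
|---|---|---|---|---|
| Euclidean | Euclidean | $PK^{1/2}$ | $n$ | $PK^{1/2}$, optimal |
| $p$-norm, $2<p<\infty$ | Euclidean | $PK^{1/2}$ | $K^{p/(p-2)}$ | $P^{1/2+1/p}K^{1/2}$, optimal |
| Maximum | Euclidean | $PK^{1/2}$ | $K$ | $(PK)^{1/2}$, optimal |
| Euclidean | 1-norm | $PK^{1/3}$ | $K$ | at most $(PK)^{1/2}$ |

Constants and powers of $\ell$, which may depend on $p$, are omitted. In each row, $n$ is assumed to exceed the entries involving $K$ by a sufficiently large factor of this kind.

For the maximum norm and $P=K^{1/2}$, either kind of evaluation alone costs at least order $K$, while the optimal mixture costs $K^{3/4}$. In the last row, with $P=K^{2/3}$, the corresponding bounds are $K$ and $K^{5/6}$.

These are worst-case results, and we have not tested the algorithms numerically. The logarithmic factors in (4) are not matched, and the bounds of Theorem 4.2 differ by a further factor $G$. We have not determined the trade-off for $F>n/(C\ell)$ or for nonconvex functions.

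## 5. Appendix A: Smoothing of the Maximum Norm

We prove Lemma 3.2. On the unit simplex $\Delta\subset\mathbb R^{2T}$, let
$$\psi(\lambda)=\sum_{i=1}^{2T}\Big(\lambda_i+\frac1{2T}\Big)\ln\Big(\lambda_i+\frac1{2T}\Big),$$
and define
$$S_0(u)=\max_{\lambda\in\Delta}\{\langle\lambda,(u,-u)\rangle-\psi(\lambda)\}.$$
The function $S_0$ is even, convex, and 1-Lipschitz in the maximum norm. The Cauchy–Schwarz inequality gives $\langle\nabla^2\psi(\lambda)d,d\rangle\ge\|d\|_1^2/2$. By conjugacy,
$$\|\nabla S_0(u)-\nabla S_0(u')\|_1\le2\|u-u'\|_\infty.$$

Any two partial derivatives of $\psi$ differ by at most $\beta_0=\ln(2T+1)$. This has two consequences. First, the oscillation of $\psi$ on $\Delta$ is at most $\beta_0$, so
$$S_0(u)-S_0(0)\ge\|u\|_\infty-\beta_0.$$
Second, by the optimality conditions, the maximizing $\lambda$ vanishes on every entry of $(u,-u)$ that is less than $\|u\|_\infty-\beta_0$.

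Let $\zeta$ have independent coordinates with a fixed smooth even density supported in $[-1,1]$, and put
$$S(u)=ES_0(u+\zeta)-ES_0(\zeta).$$
This function is smooth, even, and convex, and it vanishes at zero. Hence, it is nonnegative. It inherits both Lipschitz bounds. Jensen's inequality gives $S(u)\ge S_0(u)-S_0(0)-1$, which proves (i). The derivative bounds in (ii) follow by placing one derivative on $S_0$ and the others on the density.

Finally, let $\|h\|_\infty\le1$. Since $\|h+\zeta\|_\infty\le2$, the maximizer defining $S_0(u+h+\zeta)$ uses only coordinates $i$ with $|u_i|\ge\|u\|_\infty-\beta_0-4$. The maximum may therefore be restricted to the face of $\Delta$ given by $I(u)$. This proves (iii). □

## References

1. Potra, F. A., and Shi, Y., *Efficient Line Search Algorithm for Unconstrained Optimization*, Journal of Optimization Theory and Applications, Vol. 85, pp. 677–704, 1995.
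2. Gill, P. E., Murray, W., Saunders, M. A., and Wright, M. H., *A Note on a Sufficient-Decrease Criterion for a Nonderivative Steplength Procedure*, Mathematical Programming, Vol. 23, pp. 349–352, 1982.
3. Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
4. Nesterov, Y., *A Method of Solving a Convex Programming Problem with Convergence Rate $O(1/k^2)$*, Soviet Mathematics Doklady, Vol. 27, pp. 372–376, 1983.
5. Guzmán, C., and Nemirovski, A., *On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization*, Journal of Complexity, Vol. 31, pp. 1–14, 2015.
6. Diakonikolas, J., and Guzmán, C., *Lower Bounds for Parallel and Randomized Convex Optimization*, Conference on Learning Theory, pp. 1132–1157, 2019.
7. Obozov, M., and Gasnikov, A., *Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration*, arXiv:2612.37288, 2026.
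8. Nesterov, Y., and Spokoiny, V., *Random Gradient-Free Minimization of Convex Functions*, Foundations of Computational Mathematics, Vol. 17, pp. 527–566, 2017.
9. Wang, Y., Du, S., Balakrishnan, S., and Singh, A., *Stochastic Zeroth-Order Optimization in High Dimensions*, International Conference on Artificial Intelligence and Statistics, 2018.
10. Cai, H., McKenzie, D., Yin, W., and Zhang, Z., *Zeroth-Order Regularized Optimization (ZORO): Approximately Sparse Gradients and Adaptive Sampling*, SIAM Journal on Optimization, Vol. 32, pp. 687–714, 2022.
11. Yue, P., Yang, L., Fang, C., and Lin, Z., *Zeroth-Order Optimization with Weak Dimension Dependency*, Conference on Learning Theory, 2023.
12. *Adaptive Gradient Descent Breaks the Silver Rate*, arXiv:2612.38130, 2026.
13. Wu, W., et al., *Gradient-Hessian Query Tradeoffs: Matching Lower Bounds in Logarithmic Dimension*, arXiv:2610.22208, 2026.
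14. Cohen, A., Dahmen, W., and DeVore, R., *Compressed Sensing and Best $k$-Term Approximation*, Journal of the American Mathematical Society, Vol. 22, pp. 211–231, 2009.
15. Rhee, C. H., and Glynn, P. W., *Unbiased Estimation with Square Root Convergence for SDE Models*, Operations Research, Vol. 63, pp. 1026–1043, 2015.
16. Paing, A., and Jacot, A., *Convex Optimization Is Free When Accuracy Is Expensive*, arXiv:2609.35418, 2026.
17. Allen-Zhu, Z., *Katyusha: The First Direct Acceleration of Stochastic Gradient Methods*, Journal of Machine Learning Research, Vol. 18, 2018.
18. Zhou, K., Shang, F., and Cheng, J., *A Simple Stochastic Variance Reduced Algorithm with Fast Convergence Rates*, International Conference on Machine Learning, 2018.
19. Charikar, M., Chen, K., and Farach-Colton, M., *Finding Frequent Items in Data Streams*, Theoretical Computer Science, Vol. 312, pp. 3–15, 2004.
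20. Loginov, T., et al., *The Complexity of Convex Optimization with Mismatched Geometry*, arXiv:2609.32910, 2026.
21. Gorbunov, E., Dvurechensky, P., and Gasnikov, A., *An Accelerated Method for Derivative-Free Smooth Stochastic Convex Optimization*, SIAM Journal on Optimization, Vol. 32, pp. 1210–1238, 2022.
22. Ball, K., Carlen, E. A., and Lieb, E. H., *Sharp Uniform Convexity and Smoothness Inequalities for Trace Norms*, Inventiones Mathematicae, Vol. 115, pp. 463–482, 1994.
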